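# Complete Traceability Multimedia Fingerprinting Codes Resistant to Averaging Attack and Adversarial Noise beyond the Random Coding Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary fingerprinting codes that identify every member of a coalition of at most $t$ users after an averaging attack and arbitrary changes in a fixed fraction $\tau<1/4$ of the coordinates. Vorobyev proved that such codes exist with rate $(\frac16+o(1))(1-2\tau)\frac{\log_2t}{t}$, where first the length and then $t$ tend to infinity. We replace $1/6$ by $9/32$. This exceeds the constant $1/4$ that random coding gives even without noise. If the dealer knows the size of the coalition, we show that the optimal constant is $1/2$ for every $0<\tau<1/4$. The codes are not explicit.

## 1 Introduction

A dealer who sells digital content can mark each copy with a watermark that identifies its buyer. Several buyers may try to escape detection by averaging their copies and adding noise. A code with complete traceability lets the dealer recover the whole coalition from such a forgery [2, 3].

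Fan, Gu, Hachimori and Miao [4] showed that this is impossible under noise if the pirates may combine their copies with arbitrary weights. For equal weights, codes of positive rate were obtained in [5]. Vorobyev [1] then found the order $\log t/t$ of the optimal rate, with the constant $(1-2\tau)/6$ in the lower bound. Nearly equal weights, partial traceability and the noisy adder channel are treated in [9], [10] and [11]. We know of no improvement of the bound in [1].

Here we obtain the constant $9(1-2\tau)/32$ for fixed $\tau<1/4$ and large $t$, which is beyond the random coding bound. For coalitions of known size we determine the leading term of the optimal rate. The construction starts from an algebraic code, makes its columns sparse by matrix non-rigidity, and converts it into a binary code that tolerates noise.

Section 2 gives the definitions and the earlier bounds. The results are stated and proved in Section 3, and Section 4 lists open questions.

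## 2 Problem statement

We write $[M]=\{1,\dots,M\}$ and $\log=\log_2$. The weight $\operatorname{wt}(y)$ of a vector is the number of its nonzero coordinates.

User $x$ is assigned the column $h_x$ of a binary $n\times M$ matrix $H$. This column lists the coordinates of the user's watermark in an orthonormal system. A *coalition* is a nonempty set $I$ of at most $t$ users. After subtracting the host signal from a forged copy, the dealer observes a noisy version of
$$\sigma(H\mid I)=|I|^{-1}\sum_{x\in I}h_x .$$

**Definition 1** ([1, 5]). The matrix $H$ is a *Hamming $(t,T)$-light complete traceability code* if
$$\operatorname{wt}\bigl(\sigma(H\mid I)-\sigma(H\mid J)\bigr)>2T\tag{1}$$
for all coalitions $I\ne J$. It is a *Euclidean $(t,\delta)$-light complete traceability code* if all these differences have Euclidean norm greater than $2\delta$.

Let $R_H(n,t,T)$ and $R_E(n,t,\delta)$ be the largest rates $n^{-1}\log M$ of these codes. Let $R_H^=(n,t,T)$ be the largest rate when (1) is required only for $|I|=|J|$. This models a dealer who knows the number of pirates. Clearly $R_H\le R_H^=$, and by [1, Proposition 1]
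$$R_E\Bigl(n,t,\frac{\sqrt{2T}}{2t(t-1)}\Bigr)\ge R_H(n,t,T).\tag{2}$$

For $\tau\ge1/4$ and $T=\lfloor\tau n\rfloor$, Plotkin's bound applied to single users shows that the Hamming rates tend to zero. For $\tau<1/4$, the main theorem of [1] states that
$$\liminf_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)\ge\frac{(1-2\tau)\log t}{6t}(1+o(1)),\qquad t\to\infty .$$

In any of these codes the sums of $t$ distinct columns are all different. For that weaker property, the best bounds we know in the literature are $\frac{\log t}{4t}(1+o(1))$ from below and $\frac{\log t}{2t}(1+o(1))$ from above [6, 7]. The lower one comes from random coding, and changing the distribution of the ensemble does not improve that argument [8].

## 3 Lower bound on the rate of light complete traceability codes

Our main result is the following.

**Theorem 1.** For every fixed $0\le\tau<1/4$,
$$\liminf_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)\ge\frac{9(1-2\tau)\log t}{32\,t}(1+o(1)),\qquad t\to\infty .$$

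Inequality (2) transfers the bound to Euclidean noise.

**Corollary 1.** The same lower bound holds for $R_E(n,t,\delta)$ with $\delta=\sqrt{2\lfloor\tau n\rfloor}/(2t(t-1))$. In particular, if $\delta=o(\sqrt n)$, then $\liminf_{n\to\infty}R_E(n,t,\delta)\ge\frac{9\log t}{32t}(1+o(1))$.

When the number of pirates is known, the construction is asymptotically optimal.

**Theorem 2.** For every fixed $0<\tau<1/4$, both the lower and the upper limit of $R_H^=(n,t,\lfloor\tau n\rfloor)$ as $n\to\infty$ are
$$\frac{(1-2\tau)\log t}{2t}(1+o(1)),\qquad t\to\infty .$$

Fix $0<\epsilon<(1-4\tau)/20$ and put $\lambda=\lceil\log t\rceil$. Throughout, $t$ is large in terms of $\tau$ and $\epsilon$, and the length is large in terms of $t$. In the proofs, $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$. We use a prime $p$ with $\lambda^2\le\log p=O(\lambda^2)$, which is chosen in Lemma 1.

Let $X$ be a set of users. For a map $f$ from $X$ to an abelian group and $c\in\mathbb Z^X$, write $f(c)=\sum_xc_xf(x)$. To coalitions $I\ne J$ with $|I|\ge|J|$ we attach the vector
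$$c=b\mathbf 1_I-a\mathbf 1_J,\qquad\text{where } a/b=|I|/|J|\text{ in lowest terms}.\tag{3}$$
It has at most $2t$ nonzero entries, each at most $t$ in absolute value, and their sum is zero. The vector $\sum_xc_xh_x$ is a nonzero multiple of $\sigma(H\mid I)-\sigma(H\mid J)$.

**Definition 2.** A *precode of cost* $L=K\log p$ is a pair of maps $v:X\to\mathbb F_p^K$ and $\phi:X\to\Gamma$, where $\Gamma$ is a finite abelian group, such that
$$\operatorname{wt}(v(x))\le Kt^{-1+\epsilon}\quad\text{for all }x,\qquad \log|\Gamma|\le L/\lambda^{10}.$$
It *separates* $I$ and $J$ if $(v(c),\phi(c))\ne0$ for the vector (3).

The concatenation of two precodes is a precode, and their costs add. We first turn precodes into binary codes. We then build one precode for coalitions of equal size, and a second one for the pairs that remain.

### 3.1 From precodes to binary codes

**Proposition 1.** Suppose that a precode on $X$ has cost
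$$L\le(1-2\tau-6\epsilon)(\tfrac12-3\epsilon)\,n\log t .$$
Then at least half of the users can be assigned binary columns of length $n$ so that (1) holds with $T=\lfloor\tau n\rfloor$ for every separated pair of coalitions formed from these users.

The proof borrows the disjoint recovery sets of private information retrieval codes [12], the masking of defective memory cells [13], and an exposure argument in the style of Odlyzko [14].

*Proof.* **Step 1: digits.** Let $B=\lceil t^{1/2-3\epsilon}\rceil$ and $K_1=\lfloor(1-2\tau-5\epsilon)n\rfloor$. Write the entries of $v(x)$ as integers in base $B$ and pad with zeros. This gives $y(x)\in\{0,\dots,B-1\}^{K_1}$ of weight at most $nt^{-1+\epsilon}$. Write $\Gamma$ as a product of nontrivial cyclic groups and expand the coordinates of $\phi(x)$ in binary. This gives a word $y'(x)$ of length at most $n/\lambda^9$.

The maps $v$ and $\phi$ are homomorphic images of $y$ and $y'$. Hence $(y(c),y'(c))\ne0$ for every separated pair, and the entries of this vector are at most $t^3$ in absolute value. Call a vector of $\mathbb R^{K_1}$ *heavy* if its weight is at least $n/\lambda^8$.

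**Step 2: a small family of offsets.** Choose a prime $q\in[t^{1/2-2\epsilon},2t^{1/2-2\epsilon}]$. Split $[n]$ into blocks of size $q^2$, leaving fewer than $q^2$ coordinates over. Identify each block with the plane $\mathbb F_q^2$ and fix $\lambda B$ directions in it. There are at most $n\lambda B/q\le2\lambda nt^{-\epsilon}$ lines in these directions. Let $\mathcal W$ be the set of integer combinations of their indicator vectors with coefficients at most $2t^2$ in absolute value. Then $|\mathcal W|\le2^{o(n)}$.

Fix a set $\mathcal P$ of $\lambda$ primes in $[\lambda,\lambda^2]$. Put $n_1=\lfloor n/\lambda^5\rfloor$ and $n_2=\lfloor n/\lambda^8\rfloor$. For each $\ell\in\mathcal P$ take a matrix $A_\ell$ over $\mathbb F_\ell$ with $n_1$ rows, acting on triples $(y,y',\rho)$ with $\rho\in\mathbb F_\ell^{n_2}$, such that:

1. Every nonzero input of weight at most $3n/\lambda^8$ has an image of weight at least $(1-\epsilon)n_1$.
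2. Any set of at most $nt^{-\epsilon}$ rows is linearly independent on the last $n_2$ columns.

A uniformly random matrix has both properties with high probability. For the first, there are $2^{o(n_1)}$ inputs, and each fails with probability at most $2^{n_1}\ell^{-\epsilon n_1}\le2^{-n_1}$. For the second, there are $2^{o(n_2)}$ nontrivial row combinations, and each vanishes with probability $\ell^{-n_2}$.

For every $i\in[n]$ choose, independently and uniformly, a prime $\ell_i\in\mathcal P$, an index $j_i\in[n_1]$, and a function $\psi_i:\mathbb F_{\ell_i}\to\{0,1\}$ with $\psi_i(0)=0$.

A *table* is an array of integers $\Theta(\ell,j,\xi)$ of absolute value at most $2t^2$, indexed by $\ell\in\mathcal P$, $j\in[n_1]$ and $\xi\in\mathbb F_\ell^*$. It has at most $n/\lambda^2$ entries, so there are $2^{o(n)}$ tables. A table defines a vector $d^\Theta$ by
$$d^\Theta_i=\sum_\xi\Theta(\ell_i,j_i,\xi)\,\psi_i(\xi).$$
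Call the table *rich* if $\Theta(\ell,j,\cdot)\ne0$ for at least a fraction $1-2\epsilon$ of the pairs $(\ell,j)$.

For a rich $\Theta$ and a fixed $w$, the coordinates of $d^\Theta+w$ are independent, and each is nonzero with probability at least $1/2-\epsilon$. By Hoeffding's inequality and the union bound, we can fix the choices so that
$$\operatorname{wt}(d^\Theta+w)\ge(\tfrac12-2\epsilon)n\quad\text{for all rich }\Theta\text{ and all }w\in\mathcal W.\tag{4}$$
Let $Z$ be the set of all vectors $d^\Theta+w$, whether or not $\Theta$ is rich. Then $|Z|\le2^n$.

**Step 3: a sparse generator matrix.** Let $G$ be a random $n\times K_1$ matrix with independent entries. Each entry is uniform on $[\lambda]$ with probability $\lambda^9/n$, and is zero otherwise. We claim that, with probability $1-o(1)$, all $z\in Z$ and $y\in\mathbb R^{K_1}$ satisfy
$$\operatorname{wt}(z-Gy)>(2\tau+\epsilon)n\quad\text{if }y\text{ is heavy or }\operatorname{wt}(z)\ge(\tfrac12-2\epsilon)n.\tag{5}$$

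Fix $z$ and a set of $\lceil(1-2\tau-\epsilon)n\rceil$ rows on which $Gy=z$ is supposed to hold. If $\operatorname{wt}(z)\ge(\frac12-2\epsilon)n$, this set contains $\lceil2\epsilon n\rceil$ rows with $z_i\ne0$, and we put these rows last. Expose the rows one at a time, and let $S$ be the affine space of real solutions of the equations seen so far.

Call the next row $i$ *critical* if $S$ contains a heavy vector, or if $S\neq\emptyset$ and $z_i\ne0$. A fixed heavy vector satisfies the new equation with probability at most $e^{-\lambda}+1/\lambda$. If $z_i\neq0$, any fixed vector satisfies it with probability at most $1/\lambda$. So a critical row leaves $S$ unchanged with conditional probability at most $2/\lambda$.

Suppose that a solution violating (5) survives. If it is heavy, then all rows are critical, and at most $K_1$ of them change $S$. Otherwise $z$ has large weight, and we look at $S$ just before the last $\lceil2\epsilon n\rceil$ rows.

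- If $S$ contains a heavy vector, then all earlier rows were critical, and at most $K_1$ of them changed $S$.
- If it does not, then $\dim S<n/\lambda^8$, because an affine space contains a vector whose weight is at least its dimension. The last rows are all critical, and fewer than $n/\lambda^8$ of them change $S$.

In every case at least $\epsilon n$ critical rows leave $S$ unchanged. This has probability at most $2^n(2/\lambda)^{\epsilon n}$. There are at most $4^n$ choices of $z$ and the set of rows, so the claim follows.

A *hit* of user $x$ is a nonzero entry of $G$ in a column where $y(x)$ is nonzero. The expected number of hits is at most $\lambda^9nt^{-1+\epsilon}$. The expected number of pairs of hits whose rows lie in a common block is at most
$$nq^2(\lambda^9t^{-1+\epsilon})^2\le4\lambda^{18}nt^{-1-2\epsilon}.$$
By Markov's inequality we can fix $G$ so that (5) holds and at least half of the users have at most $nt^{-1+2\epsilon}$ hits and at most $nt^{-1-\epsilon}$ such pairs. We keep only these users.

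**Step 4: the columns.** Let $u(x)$ equal $Gy(x)$ on the blocks with exactly one hit, and let it be zero elsewhere. Apart from the leftover coordinates, $u(x)$ and $Gy(x)$ differ in at most $2nt^{-1-\epsilon}$ places.

On a block with one hit, $u(x)$ has a single nonzero value $u_j\le\lambda B$, at some point $j$. Take $u_j$ lines through $j$ in distinct fixed directions. Let $w(x)$ be the sum of the indicator vectors of all these lines, over all such blocks. Distinct lines through $j$ meet only at $j$. Hence $w(x)-u(x)$ is **binary**, and its weight is at most $nt^{-1+2\epsilon}\lambda Bq\le nt^{-\epsilon}$.

By property 2, we can choose $\rho_\ell(x)$ so that
$$\xi_\ell(x)=A_\ell\bigl(y(x),y'(x),\rho_\ell(x)\bigr)$$
vanishes at $j_i$ whenever $\ell_i=\ell$ and $i$ is in the support of $w(x)-u(x)$. Let $d_i(x)$ be the value of $\psi_i$ at the $j_i$-th symbol of $\xi_{\ell_i}(x)$. Put
$$h_x=d(x)+\bigl(w(x)-u(x)\bigr).$$
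The two summands are binary and have disjoint supports, so $h_x$ is binary.

Let $c$ belong to a separated pair. Define $\Theta(\ell,j,\xi)$ as the sum of $c_x$ over the users for which the $j$-th symbol of $\xi_\ell(x)$ is $\xi$. Then $d(c)=d^\Theta$, so $z=d(c)+w(c)$ lies in $Z$.

Suppose that $y(c)$ is not heavy. The vector $(y(c),y'(c))$ is nonzero modulo all but at most $3\lambda/\log\lambda\le\epsilon\lambda$ primes of $\mathcal P$. For each remaining prime, property 1 shows that $\xi_\ell(c)$ has at least $(1-\epsilon)n_1$ nonzero symbols. Its $j$-th symbol is $\sum_\xi\xi\,\Theta(\ell,j,\xi)$. So $\Theta$ is rich and (4) applies.

Thus (5) applies whether or not $y(c)$ is heavy. Finally, $\sum_xc_xh_x=z-u(c)$ differs from $z-Gy(c)$ in at most $4nt^{-\epsilon}+q^2<\epsilon n$ coordinates. Its weight therefore exceeds $2\tau n$. ∎

### 3.2 Sparse representation of moment vectors

Call a square matrix of order $N$ *$(\eta,S)$-simple* if it is the sum of a matrix of rank at most $\eta N$ and a matrix with at most $S$ nonzero entries in each column. Under ordinary products and Kronecker products, the parameters $\eta$ add and the parameters $S$ multiply.

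The next lemma is a version of the theorem of Dvir and Liu [15] that circulants are not rigid. We include a proof because our field varies with $t$. It follows their strategy and treats Kronecker powers as in the work of Alman [16] and Kivva [17].

**Lemma 1.** Put $z=\lambda^{1/3}$. There are an integer $N$ with $\exp(z^{0.99})\le N\le4^z$ and a prime $p$ with $\lambda^2\le\log p=O(\lambda^2)$ such that every circulant of order $N$ over $\mathbb F_p$ is $(\lambda^{-17},N^{o(1)})$-simple.

*Proof.* Baker and Harman [18] proved that, for an absolute constant $C$ and large $z$, at least $z/(\log z)^C$ primes $\ell\le z$ have no prime factor of $\ell-1$ above $z^{0.3}$. Discard those for which $\ell-1$ is divisible by a square $d^2$ with $d>z^{0.1}$. This removes $O(z^{0.9})$ primes. For the remaining set $\mathcal R$, every prime power dividing some $\ell-1$ is at most $z^{0.3}$.

Put $N=\prod_{\ell\in\mathcal R}\ell$ and $U=\prod_{\ell\in\mathcal R}\mathbb F_\ell^*$. Let $p$ be the least prime congruent to $1$ modulo $N|U|2^{\lambda^2}$. Linnik's theorem gives $\log p=O(\lambda^2)$. The field $\mathbb F_p$ contains all the roots of unity used below.

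*Kronecker powers.* Let $A$ be an invertible matrix of order $q\le z^{0.3}$, and let $z^{0.6}\le r\le z$. Exchange the standard basis vectors for columns of $A$, one at a time. This writes $A$, up to a permutation of columns, as a product of $q$ matrices that each differ from the identity in one column. Let $A_1$ be such a factor, with special column $1$.

Call a word of $[q]^r$ typical if its number of ones is within $z^{-0.1}r/q$ of $r/q$. By Chernoff's bound, the atypical words form a fraction at most $2\exp(-z^{0.1}/3)$. Put the rows and columns of $A_1^{\otimes r}$ with atypical indices into the low-rank part.

An entry of $A_1^{\otimes r}$ is nonzero only if its row index arises from its column index by changing some ones. If both indices are typical, at most $2z^{-0.1}r/q$ ones are changed. Multiplying the $q$ factors, we find that $A^{\otimes r}$ is
$$\bigl(4q\exp(-z^{0.1}/3),\ (rq)^{2rz^{-0.1}}\bigr)\text{-simple}.$$

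*The group $U$.* Write $U$ as a product of cyclic groups of prime power order. There are at most $z\log z$ factors, and each order occurs at most $z$ times. The orders that occur fewer than $z^{0.6}$ times contribute at most $z^{0.9}\log z$ to $\log|U|$, and we leave their Fourier matrices dense. For the other orders we use the preceding bound.

It follows that the Fourier matrix $F_U$ is $(\exp(-z^{0.1}/4),S)$-simple with $\log S=O(z^{0.9}\log^2z)$. Every matrix $(f(ab))_{a,b\in U}$ has the form $F_U\Delta F_U$ with $\Delta$ diagonal. It is therefore $(2\exp(-z^{0.1}/4),S^2)$-simple.

*The cyclic group.* Up to permutations, the Fourier matrix $F_N$ has entries $\prod_\ell\zeta_\ell^{a_\ell b_\ell}$, where $a,b\in\prod_\ell\mathbb F_\ell$ and $\zeta_\ell$ has order $\ell$. Let $j=\lceil z^{0.05}\rceil$. The indices with at least $j$ zero coordinates form a fraction at most $(\sum_\ell1/\ell)^j/j!\le e^{-j}$. Put their rows and columns into the low-rank part.

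Partition the rest of $F_N$ into at most $z^{2j}$ blocks according to the zero patterns of $a$ and $b$. Replacing the zero coordinates by ones exhibits each block as a submatrix of some $(f(ab))_{a,b\in U}$. Here $f(a)$ is the product of $\zeta_\ell^{a_\ell}$ over the primes outside both patterns. Summing over the blocks shows that $F_N$ is $(3e^{-j},z^jS^2)$-simple.

A circulant has the form $F_N\Delta F_N^{-1}$, and $F_N^{-1}$ is a multiple of $F_N$ with permuted columns. So it is $(6e^{-j},z^{2j}S^4)$-simple. These bounds imply the lemma, since $\lambda=z^3$ and $\ln N\ge z^{0.99}$. ∎

Let $\kappa=\lfloor N/\lambda^3\rfloor$, and let $s$ be the largest integer with $\kappa^s\le t^{1-\epsilon/4}$. Put $m=\kappa^s$ and $D=\kappa s$. Then
$$m=t^{1-\epsilon/4-o(1)},\qquad s\le\lambda,\qquad\log D=O(\lambda^{1/3}).$$
Let $\mathbb F=\mathbb F_{p^2}$. The *moment vector* of $\xi\in\mathbb F^s$ is
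$$V(\xi)=(\xi_1^{j_1}\cdots\xi_s^{j_s})_{0\le j_1,\dots,j_s<\kappa}\in\mathbb F^m .$$

The next proof reduces evaluation at an arbitrary point to evaluation on a small grid. This idea comes from algorithms for multipoint evaluation [19, 20, 21].

**Lemma 2.** There are a basis of $\mathbb F^m$ and a subspace $W$ of dimension at most $m/\lambda^{12}$ with the following property. Every moment vector is the sum of an element of $W$ and a linear combination of $t^{o(1)}$ basis vectors.

*Proof.* Suppose that $\xi=\sum_{i=1}^j\gamma_i\xi^{(i)}$ with $\gamma_i\in\mathbb F$. Interpolation in the variables $\gamma_i$ shows that $V(\xi)$ lies in the span of the $(D+1)^j$ vectors
$$V\Bigl(\sum_i n_i\xi^{(i)}\Bigr),\qquad n_i\in\{0,\dots,D\}.$$
One application with $j=2$ reduces $\mathbb F^s$ to $\mathbb F_p^s$. We regard the resulting points as integer vectors with entries in $[0,p]$.

An integer vector with entries in $[0,Y]$ can be written as $\xi'+\lceil\sqrt Y\rceil\xi''$, where $\xi'$ and $\xi''$ have integer entries in $[0,\sqrt Y]$. So a further application replaces $Y$ by $2D\sqrt Y$. After $\lceil\log\log p\rceil$ applications the entries are at most $8D^2$.

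Now apply the observation once to the binary expansion, with $j=O(\log D)\le\lambda$. The entries become at most $\lambda D<N$. Altogether we have used
$$(D+1)^{O(\log\lambda+\log D)}=2^{O(\lambda^{2/3})}=t^{o(1)}$$
points. It therefore suffices to treat $\xi\in\{0,\dots,N-1\}^s$.

The vectors $(b^j)_{j<\kappa}$ with $0\le b<\kappa$ form a basis of $\mathbb F^\kappa$. For $\kappa\le a<N$, the coordinates of $(a^j)_{j<\kappa}$ in this basis are
$$\frac{\Pi(a)}{(a-b)\Pi'(b)},\qquad\text{where }\Pi(Y)=\prod_{b<\kappa}(Y-b).$$
Up to scaling of rows and columns, these numbers form a submatrix of a circulant of order $N$. By Lemma 1, each $(a^j)_{j<\kappa}$ is a combination of $\kappa^{o(1)}$ basis vectors modulo a fixed subspace $W_1$ of dimension at most $\kappa/\lambda^{13}$.

The vector $V(\xi)$ is a tensor product of $s$ such vectors. Take the tensor basis, and let $W$ be the sum of the $s$ subspaces $\mathbb F^\kappa\otimes\dots\otimes W_1\otimes\dots\otimes\mathbb F^\kappa$. ∎

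### 3.3 An algebraic precode

The code underlying the next proposition is the Bose–Chowla construction [22], carried out on a curve as in [23]. The additional point is that its syndrome can be made sparse. For this we evaluate products at the points of the curve, as in [24].

**Proposition 2.** Let $r$ be an integer with $t\le r\le2t$, let $k$ be a large multiple of $m$, and put $M_0=p^{2k}$. There is a precode of cost $(1+o(1))r\log M_0$ on a set $X$ with $M_0^{1-o(1)}\le|X|\le M_0$ that has the following properties.

(a) It separates any two distinct coalitions of equal size.

(b) Fix the numbers $|I|>|J|$ and $\nu=|I\cup J|$. All such pairs are separated if $\nu\le r$. If $\nu>r$, at most $M_0^{\nu-r+o(t)}$ of them are not separated.

*Proof.* **The users.** Put $Q=p^2$ and $\mathbb E=\mathbb F_{Q^m}$. For a prime $\ell\ne p$, the modular curve $X_0(\ell)$ has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ points over $\mathbb F$ [25]. Taking $\ell\in[k/t^2,2k/t^2]$, we obtain a curve of genus $g\le k/t^2$ with distinct $\mathbb F$-points $P_0,P_1,\dots,P_k$.

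By Weil's bound, the curve has at least $Q^k/(2k)$ places of degree $k$ over $\mathbb F$. Choose one geometric point $x$ in each place. Let $O_x$ be the sum of its $k$ conjugates over $\mathbb F$, and let $E_x$ be the sum of its $k/m$ conjugates over $\mathbb E$.

The class number over $\mathbb E$ is at most $(1+Q^{m/2})^{2g}\le Q^{2k/t}$. So some divisor class contains $M_0^{1-o(1)}$ of the divisors $E_x$. Call one of the corresponding points $x_0$, and let $X$ consist of the others. For $x\in X$ take the function $f_x$ over $\mathbb E$ with
$$\operatorname{div}f_x=E_x-E_{x_0},\qquad f_x(P_1)=1,$$
and put $\omega_x=df_x/f_x$.

Let $\mu=\lceil r/m\rceil+1$. Fix local parameters over $\mathbb F$ at $P_1,\dots,P_k$. For a differential $\omega$ regular at these points, let $\mathcal T(\omega)$ list its first $\mu$ Taylor coefficients at each of them. We construct a precode for which every unseparated pair satisfies
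$$\mathcal T\Bigl(\sum_xc_x\omega_x\Bigr)=0,\qquad\prod_xf_x(P_u)^{c_x}=1\quad(u\in[k]).\tag{6}$$

**The precode.** Let $\eta_x$ be the sum of the $m$ conjugates of $\omega_x$ over $\mathbb F$. It is defined over $\mathbb F$, has only simple poles, lying on $O_x+O_{x_0}$, and has residue $1$ at every point of $O_x$.

Let $\theta$ generate $\mathbb E$ over $\mathbb F$. By the Riemann–Roch theorem, evaluation at $x$ maps the $\mathbb F$-space $\mathcal L((k+2g)P_0)$ onto $\mathbb F_{Q^k}$. Choose $\beta_1,\dots,\beta_s$ in this space with $\beta_i(x)=\theta^{\kappa^{i-1}}$.

Let $\sum_{j<m}\gamma_jY^j\in\mathbb E[Y]$ equal $1$ at $\theta$ and $0$ at the other conjugates of $\theta$. Writing $j=\sum_ij_i\kappa^{i-1}$ in base $\kappa$, put
$$\chi_x=\sum_{j<m}\gamma_j\,\beta_1^{j_1}\cdots\beta_s^{j_s}.$$
This function equals $1$ on $E_x$ and $0$ at the other points of $O_x$. Hence $\omega_x-\chi_x\eta_x$ lies in the space $\Omega$ of differentials over $\mathbb E$ with poles bounded by $O_{x_0}+D(k+2g)P_0$. This space does not depend on $x$, and its dimension is at most $4Dk$.

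Fix $P_u$, with local parameter $y$. Let $\tilde\eta(y)$ and $\tilde\beta(y)$ be the Taylor series of $\eta_x/dy$ and $(\beta_1,\dots,\beta_s)$, truncated modulo $y^\mu$. Each of the $\mu$ entries of $\mathcal T(\chi_x\eta_x)$ at $P_u$ equals $\sum_j\gamma_j\alpha_j$, where $\alpha\in\mathbb F^m$ is a coefficient of the vector polynomial
$$\tilde\eta(y)\,V(\tilde\beta(y)).$$
This polynomial has degree less than $(D+1)\mu<p$. By interpolation, $\alpha$ is a combination of $(D+1)\mu$ moment vectors. By Lemma 2, it is the sum of an element of $W$ and a combination of $\mu t^{o(1)}$ basis vectors.

Let $v(x)\in\mathbb F^{m\mu k}\cong\mathbb F_p^{2m\mu k}$ list the coefficients of these $\mu k$ sparse combinations. Let
$$\phi(x)\in\Gamma=\Omega\times W^{\mu k}\times(\mathbb E^*)^k$$
consist of $\omega_x-\chi_x\eta_x$, the $\mu k$ elements of $W$, and the values $f_x(P_u)$. Both $\mathcal T(\omega_x)$ and these values are images of $(v(x),\phi(x))$ under fixed homomorphisms. This gives (6).

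The cost is $L=m\mu\log M_0=(1+o(1))r\log M_0$. The fraction of nonzero entries of $v(x)$ is at most $\mu t^{o(1)}/m=t^{-1+\epsilon/2+o(1)}$. Also
$$\log|\Gamma|\le(4Dm+\mu m/\lambda^{12}+m)\log M_0\le L/\lambda^{10}.$$
So $(v,\phi)$ is a precode.

**Proof of (a).** Let $|I|=|J|$, and put $F=\prod_{x\in I}f_x/\prod_{x\in J}f_x$. If (6) holds, then $F-1$ vanishes to order at least $\mu+1$ at each of $P_1,\dots,P_k$, because $\mu<p$. It has at most $tk/m<(\mu+1)k$ poles. Hence $F=1$, and $I=J$.

**Proof of (b).** On $I\setminus J$, $J\setminus I$ and $I\cap J$ the vector $c$ takes the values $b$, $-a$ and $b-a$. Denote them by $c_1,c_2,c_3$. All three are nonzero modulo $p$.

The differential $\sum_xc_x\omega_x$ is therefore nonzero. Since the entries of $c$ sum to zero, it has exactly $\nu k/m$ poles, and so $\nu k/m+2g-2$ zeros. For $\nu\le r$ this is less than $\mu k$, and (6) fails.

Let $\nu>r$. Choose numbers $r_1,r_2,r_3$ with sum $r$, each at most the size of the corresponding class. Fix all the users except $r_l$ of them in class $l$. There are at most $M_0^{\nu-r}$ ways to do so.

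The remaining users in class $l$ are determined by the product $F_l\in\mathcal L(r_lE_{x_0})$ of their functions $f_x$. Fix also all the values $F_l(P_u)$, which can be done in at most $M_0^{3m}$ ways. Condition (6) then prescribes
$$\mathcal T\Bigl(\sum_lc_l\,dF_l/F_l\Bigr).$$
After clearing denominators, we have equations of degree at most $3$ in the coordinates of $F_1,F_2,F_3$. There are at most $rk/m+3$ coordinates.

Every solution that comes from a pair of coalitions is isolated. Indeed, let $(\dot F_1,\dot F_2,\dot F_3)$ be a tangent vector there, over the algebraic closure, and put $\varphi=\sum_lc_l\dot F_l/F_l$. The linearized equations say that $\dot F_l(P_u)=0$ and $\mathcal T(d\varphi)=0$. So $\varphi$ has at least $(\mu+1)k$ zeros and at most $rk/m$ poles, which forces $\varphi=0$.

The poles of $\dot F_l/F_l$ lie among the zeros of $F_l$, and these sets are disjoint for different $l$. Hence each $\dot F_l/F_l$ is constant. It vanishes at $P_1$, so $\dot F_l=0$.

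By Bézout's theorem, there are at most $3^{rk/m+3}\le M_0^\mu$ isolated solutions. The number of unseparated pairs is thus at most $M_0^{\nu-r+3m+\mu}$. Since $m$ and $\mu$ are $o(t)$, this proves (b). ∎

### 3.4 Coalitions of different sizes

Taking $r=2t$ in Proposition 2 separates all pairs, but gives only the constant $1/4$. We do better by using divisibility. If two coalitions of different sizes have proportional histograms, then all the counts of the larger one are multiples of $a$. This is unlikely when the counts are small.

**Lemma 3.** Let each user choose one of $t$ cells, independently and uniformly. Let $N_I\in\mathbb Z^t$ be the histogram of the choices of $I$. For coalitions with $|I|>|J|$, the probability $P$ that $bN_I=aN_J$ satisfies
$$|I\cup J|+\tfrac18\ln P\le(1.425+o(1))\,t,$$
uniformly in $I$ and $J$.

*Proof.* Write $|I|=\alpha t$ and $|J\setminus I|=\gamma t$. Then $a\ge2$, $\alpha\le1$ and $\gamma\le1-1/a$. Put
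$$y=a-1,\qquad\psi_a=\max_{j\ge0}\frac{y^j}{j!}=\frac{y^y}{y!},\qquad\Phi_a=1+\psi_a\sum_{i\ge1}\frac1{(ia)!}.$$

Suppose that $bN_I=aN_J$. Then every entry of $N_I$ is divisible by $a$. Moreover, the choices of $I$ determine the histogram $(n_j)$ of $J\setminus I$, and this histogram is supported on the cells occupied by $I$. Its probability is
$$\frac{(\gamma t)!}{(ty)^{\gamma t}}\prod_j\frac{y^{n_j}}{n_j!}\le\frac{(\gamma t)!}{(ty)^{\gamma t}}\,\psi_a^{\operatorname{wt}(N_I)}.$$
Now sum over $N_I$, and enlarge the sum by dropping the condition on the total of its entries. This gives
$$P\le\frac{(\alpha t)!}{t^{\alpha t}}\cdot\frac{(\gamma t)!}{(ty)^{\gamma t}}\cdot\Phi_a^t .$$
By Stirling's formula,
$$8(\alpha+\gamma)+t^{-1}\ln P\le\alpha(7+\ln\alpha)+\gamma\bigl(7+\ln(\gamma/y)\bigr)+\ln\Phi_a+o(1).$$

The first term on the right is at most $7$. The second is convex in $\gamma$ and vanishes at $0$. It is therefore at most $\max(0,G_a)$, where $G_a=(1-1/a)(7-\ln a)$. The following table gives upper bounds.

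| $a$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $G_a$ | 3.154 | 3.935 | 4.211 | 4.313 | 4.341 | 4.333 |
| $\ln\Phi_a$ | 0.434 | 0.290 | 0.172 | 0.086 | 0.036 | 0.026 |

For the last column, note that $G_a$ has derivative $(8-a-\ln a)/a^2<0$ when $a\ge7$. Also $\ln\Phi_a\le2\psi_a/a!$, and this bound decreases with $a$.

Every column has sum below $4.4$. The lemma follows because $(7+4.4)/8=1.425$. ∎

**Proposition 3.** Take $r=\lceil1.43t\rceil$ in Proposition 2. There is a second precode on $X$, of cost $(\frac12\ln2+o(1))\,t\log M_0$, that separates every pair not separated by the first.

*Proof.* Repeat the experiment of Lemma 3 independently $w=\lceil\frac18\ln M_0\rceil$ times. Let $g(x)\in\{0,1\}^{tw}$ be the indicator vector of the $w$ cells chosen by $x$.

Fix $|I|$, $|J|$ and $\nu=|I\cup J|$. By Proposition 2 and Lemma 3, the expected number of unseparated pairs with $g(c)=0$ is at most
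$$M_0^{\nu-r+o(t)}P^w\le M_0^{(1.425-1.43+o(1))t}.$$
There are at most $t^3$ choices of the three sizes. So we can fix $g$ such that $g(c)\neq0$ for all unseparated pairs.

It remains to compress $g$. The entries of $g(c)$ are at most $t^2<p$ in absolute value, so a nonzero $g(c)$ stays nonzero modulo $p$. Each repetition has at most $\binom{2t}t\le4^t$ possible histograms. Hence there are at most $t^2\,16^{tw}$ different vectors $g(c)$.

By the Gilbert–Varshamov argument, some matrix $A$ over $\mathbb F_p$ with $\lceil2tw/\lambda^{15}\rceil$ rows has no nonzero kernel vector of weight at most $tw/\lambda^{15}$. Put $\phi(x)=Ag(x)$. This separates all pairs for which $g(c)$ is nonzero and has at most that weight.

Let $S$ be a random matrix with $tw$ columns and
$$K=\Bigl\lceil\frac{4tw+3\lambda}{\log(p/2)}\Bigr\rceil$$
rows. Its entries are independent. Each is uniform on $\mathbb F_p$ with probability $\lambda^{18}/(tw)$, and is zero otherwise. Put $v(x)=Sg(x)$.

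A row of $S$ annihilates a fixed vector of weight above $tw/\lambda^{15}$ with probability at most $1/p+e^{-\lambda^3}\le2/p$. So $S$ annihilates some $g(c)$ of such weight with probability at most $t^216^{tw}(2/p)^K\le1/t$.

The coordinates of $v(x)$ are independent, and each is nonzero with probability at most $\lambda^{18}/t$. By Chernoff's bound, its weight exceeds $Kt^{-1+\epsilon}$ with probability at most $2^{-Kt^{-1+\epsilon}}\le M_0^{-2}$. Therefore some $S$ avoids all these events.

The cost is $K\log p=(4+o(1))tw=(\frac12\ln2+o(1))\,t\log M_0$. The group containing the values of $\phi$ has logarithmic size $O(tw/\lambda^{13})$, as Definition 2 permits. ∎

### 3.5 Proofs of the theorems

*Proof of Theorem 1.* Concatenate the precodes of Propositions 2 and 3. The result separates all pairs of distinct coalitions among $M_0^{1-o(1)}$ users. Since
$$1.43+\tfrac12\ln2<1.7766<\tfrac{16}9,$$
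its cost is at most $\frac{16}9t\log M_0$.

Given $n$, take the largest multiple $k$ of $m$ for which this quantity satisfies the hypothesis of Proposition 1. Consecutive admissible values of $\log M_0$ differ by an amount independent of $n$. Hence
$$\liminf_{n\to\infty}R_H(n,t,\lfloor\tau n\rfloor)\ge(1-o(1))\,\frac9{16}\,(1-2\tau-6\epsilon)\Bigl(\frac12-3\epsilon\Bigr)\frac{\log t}t .$$
As $\epsilon$ can be arbitrarily small, the theorem follows. ∎

*Proof of Theorem 2.* For the lower bound, use Proposition 2(a) with $r=t$. Its cost is $(1+o(1))t\log M_0$. Apply Proposition 1 as in the preceding proof.

For the upper bound we combine puncturing with the usual entropy argument [6]. Delete $2T$ coordinates, where $T=\lfloor\tau n\rfloor$. By (1), the sums of $t$ distinct columns remain different.

For a uniformly random set of $t$ users, each coordinate of the sum is hypergeometric with variance at most $t/4$. Its entropy is therefore at most $\frac12\log t+O(1)$. Subadditivity of entropy gives
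$$\log\binom Mt\le(n-2T)\bigl(\tfrac12\log t+O(1)\bigr).$$
Divide by $tn$ and let $n\to\infty$. ∎

## 4 Conclusion

For fixed $\tau<1/4$ and $t\to\infty$, the optimal rate of Hamming light complete traceability codes lies asymptotically between $9/32$ and $1/2$ times $(1-2\tau)\log t/t$. The upper value is attained when the dealer knows the number of pirates. We have not determined the constant when this number is unknown. All the loss in our construction comes from pairs of coalitions of different sizes, and Lemma 3 is tightest when the ratio of the sizes is $4/3$ or $5/4$. A better test for such pairs would improve Theorem 1 directly.

The proofs require very large $t$, and several parts of the construction are random. It would be useful to reach the same rates with an explicit code and an efficient tracing algorithm.
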